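\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Finding all stable matchings with assignment constraints using few reassignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how quickly one can list the stable matchings of a many-to-one market with strict preferences when some worker-firm pairs are required and others are forbidden.
With at most $N$ workers, at most $N$ positions and $s$ solutions, the algorithm of Gutin, Neary and Yeo takes time $O(N^3+N^3s)$, and methods based on rotations take time $O(N^2+Ns)$.
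The latter cannot be improved if every solution is printed in full.
We let the solutions appear one after another in a single array.
Every algorithm then needs at least $\Lambda$ steps, where $\Lambda$ is the least total number of reassignments of workers over all orderings of the solutions.
We give a deterministic word-RAM algorithm that runs in time $O(N^2+\Lambda)$ and polynomial space.
After a polynomial start-up, its longest wait between solutions is within a constant factor of the best possible on every instance.
For $s\ge2$ and $\lambda=N/\ln s$, its running time is $O(N^2+s\lambda\ln(2+\lambda))$, which is constant per solution when $s=2^{\Omega(N)}$.
\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

A matching of workers to firms is stable when no worker and firm would both gain by leaving it for each other.
A market designer often wants more than stability: one doctor should work in a particular region, say, and another should be kept away from a particular hospital.
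\citet{GNY} call such demands \emph{assignment constraints}, and they pose the following problem.

\medskip
{\sc Constrained Stable Matchings}: \emph{The input is a many-to-one market together with assignment constraints. List every stable matching that obeys the constraints, or report that none does.}
\medskip

We call these matchings \emph{solutions}.
Suppose that there are $s$ of them, and let $N$ be the larger of the number of workers and the number of positions.
The main theorem of \citet{GNY} solves the problem in time $O(N^3+N^3s)$, with $O(N^3)$ time between consecutive solutions.
A better bound, $O(N^2+Ns)$, follows from the work of \citet{Gusfield} and \citet{Dias}.
Printing a matching takes up to $N$ steps, so it may seem that nothing is left to gain.

Consider, however, a designer who must assess every solution in a market of ten thousand doctors.
If the next solution differs from the present one only in that two doctors swap hospitals, she has no use for a fresh list of ten thousand names.
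She would rather be told of the swap and adjust her figures.
We therefore keep the current matching in an array that is updated \emph{in place}, as is usual in combinatorial generation.

The unavoidable cost is now that of reassigning workers, and it depends on the order of the solutions.
Let $\Lambda$ be the least total number of reassignments over all orders.
Let $\Delta$ be the least, over all orders, of the largest number of reassignments in one step.
Even an algorithm that is handed all the solutions and the best order needs total time $\Lambda$, and at some point keeps the designer waiting for time $\Delta$.

Our main result, Theorem~\ref{thm:main}, is a single algorithm that meets both bounds up to constant factors, apart from an additive $O(N^2)$ in the total.
It lists all solutions in place in time
\[
O(N^2+\Lambda),
\]
and the time between consecutive solutions is $O(\Delta)$.
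The term $N^2$ is needed in the worst case just to find one stable matching \citep{NgHirschberg}.
Since $\Lambda\le Ns$ and $\Delta\le N$, these bounds are never worse than the earlier ones.

Theorem~\ref{thm:explicit} measures the gain in terms of $N$ and $s$ alone.
For $s\ge2$ and $\lambda=N/\ln s$, the running time is $O(N^2+s\lambda\ln(2+\lambda))$.
The time per solution is thus $o(N)$ whenever $s$ is superpolynomial in $N$, and it is constant whenever $s=2^{\Omega(N)}$.
There are markets that attain this bound.

The result has limits.
Nothing is gained over $O(N^2+Ns)$ if each solution must be printed in full.
Feasibility is decided, and one solution found, in time $O(N^2)$, but the memory used and the wait before the listing begins are bounded only by a larger polynomial in $N$.
(That wait is included in the total $O(N^2+\Lambda)$.)
We have also made no attempt to keep the constants small.

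The rest of this section outlines the algorithm and reviews earlier work.
Section~\ref{sec:problems} defines the problem and restates it in terms of a weighted partial order.
Section~\ref{sec:split} describes how we split the set of solutions.
Section~\ref{sec:algorithm} gives the algorithm and the two theorems, followed by an example.
Longer proofs are in Appendix~\ref{app:proofs}.

\subsection{Overview of the algorithm}

Any two solutions are connected by a sequence of \emph{moves}, each of which reassigns a fixed group of workers.
Some moves can be made only after others, so the moves form a partial order, and the solutions correspond to its downward closed sets.
The \emph{weight} of a move is the number of workers that it reassigns.

Heavy moves should be made rarely.
We choose a move of nearly the largest weight, separate the solutions in which it has been made from those in which it has not, and continue in both parts.
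Joining the two parts of each split by a single move gives a spanning tree on the solutions.
A counting argument shows that this tree has weight at most $2\Lambda$, so a walk around it is nearly as short as the best order.

The difficulty is to find the walk as quickly as it can be followed.
A split may have weight two and yet concern a very large number of moves, so we cannot afford to look at them all.
Two observations deal with this.
First, a set of about $K$ solutions can be split in time about $\sqrt K$.
The moves to be discarded form a number of stretches in a sorted list, and $r$ stretches force the existence of about $r^2/2$ solutions.
Second, the splitting move can be chosen so that, among sets of about $K$ solutions, only about $K^{3/7}$ light splits occur in succession.
Since $1/2+3/7<1$, the costs at the different scales $K$ form a convergent series.

\subsection{Related work}

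\citet{IrvingLeather} represented the stable matchings of a one-to-one market by a partial order of rotations, and \citet{Gusfield} used it to list them in time $O(N^2+Ns)$ and space $O(N^2)$.
\citet{Dias} obtained the same running time with forced and forbidden pairs, and \citet{Eirinakis} treated many-to-many markets.
Assignment constraints reduce to forbidden pairs, so $O(N^2+Ns)$ is the best earlier bound that we know of for our problem.
\citet{GNY} avoid rotations and use iterated deletion instead.
Section~\ref{sec:reduce} is not new in substance.
It encodes forbidden pairs as extra precedence relations, in the manner of \citet{Dias}, and merges the rotations that are thereby tied together, as in \citet{Gangam}.

Listing the downward closed sets, or ideals, of a partial order has its own literature, which includes \citet{PruesseRuskey} and \citet{Habib}.
\citet{Squire} splits at the middle element of a linear extension, and our rule is a refinement of his.
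Recently \citet{BrennerFink} achieved constant amortised time, with consecutive ideals differing in at most three elements; see also \citet{Cardinal}.
Constant amortised time for equal weights is therefore due to them, although we do not use their algorithm.
A guarantee of that kind does not settle our problem, because one move can reassign $N$ workers.
Appendix~\ref{app:examples} gives a listing that makes one move per step and still costs $\Omega(N)$ times the optimum.
What is new here is that the order and the running time are both within a constant factor of the optimum for the given weights, up to the additive $O(N^2)$.

We borrow two devices for smoothing the output.
Reporting the vertices of a tree alternately on entry and on exit goes back to \citet{Sekanina}, and the use of an output queue to \citet{Uno}.

Theorem~\ref{thm:explicit} rests on a counting bound.
\citet{Karlin} proved that there are at most $2^{O(N)}$ stable matchings.
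\citet{Palmer} lowered the base by an entropy argument in which participants are revealed in random order, and it has since been lowered again \citep{Kawarabayashi,Xu}.
Lemma~\ref{lem:entropy} adapts the argument of \citet{Palmer} so that the exponent decreases with the weight of the moves.

\section{Constrained matching problems}\label{sec:problems}

\subsection{Matching problems with assignment constraints}

A market consists of a set $W$ of workers and a set $F$ of firms, where firm $f$ has $q(f)\ge1$ positions.
Put $N=\max\{|W|,\sum_f q(f)\}$, and assume $N\ge2$.
Some worker-firm pairs are \emph{acceptable}, and each participant ranks its acceptable partners strictly.
A \emph{matching} is a set of acceptable pairs that uses each worker at most once and each firm $f$ at most $q(f)$ times.
An acceptable pair $(w,f)$ outside the matching \emph{blocks} it if $w$ is unmatched or prefers $f$ to her employer, and $f$ has a vacancy or prefers $w$ to one of its employees.
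A matching is \emph{stable} if no pair blocks it.

\begin{definition}[\citealp{GNY}]
\emph{Assignment constraints} may give, for any worker $w$, a set $F^{in}(w)$ that must contain her employer and a set $F^{out}(w)$ that must not.
They may give, for any firm $f$, a set $W^{in}(f)$ from which its positions must be filled and a set $W^{out}(f)$ of workers whom it must not employ.\footnote{Our proofs apply whether or not $W^{in}(f)$ is read as requiring every position at $f$ to be filled.}
\end{definition}

Required and forbidden pairs are special cases, so our results also cover the problem that \citet{GNY} call {\sc Reduced Constrained Stable Matchings}.

We use a random access machine with words of $\Theta(\log N)$ bits and the usual arithmetic and bitwise operations.
An algorithm lists the solutions \emph{in place} if it keeps an array with one cell for each worker, holding her employer, and outputs a solution by signalling that the array now holds it.
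Each solution must be output exactly once.

\begin{definition}
Let $d(\mu,\mu')$ be the number of workers whose employers in $\mu$ and $\mu'$ differ. Define
\[
\Lambda=\min\sum_{j=1}^{s-1}d(\mu_j,\mu_{j+1}),\qquad
\Delta=\min\max_{1\le j<s}d(\mu_j,\mu_{j+1}),
\]
where each minimum is over all orderings $\mu_1,\dots,\mu_s$ of the solutions.
If $s\le1$, put $\Lambda=\Delta=0$.
\end{definition}

Any in-place algorithm writes to the array at least $\Lambda$ times.
If $s\ge 2$, it writes at least $\Delta$ times between some two consecutive outputs.

\begin{example}\label{ex:main}
A \emph{cyclic block} of size $g$ has workers $w_1,\dots,w_g$ and firms $f_1,\dots,f_g$ with one position each, indexed modulo $g$.
For $0\le c<g$, the pair $(w_j,f_{j+c})$ has \emph{offset} $c$.
Workers prefer smaller offsets and firms prefer larger ones.
The stable matchings of the block are the $g$ perfect matchings of constant offset (Appendix~\ref{app:examples}).

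Take one block of size $100$ and two of size $2$, with all pairs between blocks unacceptable.
In the large block, impose $F^{in}(w_1)=\{f_1,f_{100}\}$.
This leaves the offsets $0$ and $99$ there, so there are eight solutions.
\end{example}

\subsection{Reducing {\sc Constrained Stable Matchings}}\label{sec:reduce}

Replace each firm by its positions.
Each position has the preferences of its firm, and all workers rank the positions of a firm consecutively and in the same order.
Forgetting which position a worker holds is a bijection from the stable matchings of this one-to-one market to those of the original market \citep{GaleSotomayor}.

We need the following standard facts \citep{IrvingLeather,Gusfield,GusfieldIrving}; see \citet{CaiThomas} for a treatment with incomplete lists.
A set of vertices in a digraph is \emph{closed} if no arc enters it from outside.

\begin{proposition}\label{prop:rot}
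For the one-to-one market, one can compute in time $O(N^2)$ a stable matching, a set of \emph{rotations}, an acyclic digraph on the rotations with $O(N^2)$ arcs, and the lists in (b), with these properties.
\begin{enumerate}[label=(\alph*)]
\item Each rotation is a nonempty set of worker-position pairs, and no pair is in two rotations. If two rotations involve the same participant, then there is a directed path from one to the other.
\item All stable matchings match the same participants. Let $p_0,\dots,p_q$ be the positions that a matched worker $w$ holds in stable matchings, from best to worst. The rotations involving $w$ are $\rho_1(w),\dots,\rho_q(w)$, where $\rho_j(w)$ contains $(w,p_{j-1})$, and there is a directed path from each to the next.
\item Given a closed set, assign each matched worker $w$ to $p_j$, where $j$ is the number of her rotations in the set. This is a bijection from closed sets to stable matchings.
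\end{enumerate}
\end{proposition}

In an acyclic digraph, write $x\preceq y$ if there is a directed path from $x$ to $y$, possibly of length zero.
The closed sets are the \emph{ideals} of this partial order.
Appendix~\ref{app:notation} collects the rest of our terminology.

\begin{lemma}\label{lem:moves}
In time $O(N^2)$ one can either find that there is no solution, or construct an acyclic digraph with $O(N^2)$ arcs on a set $X$ of at most $N^2$ \emph{moves}, and for each move $x$ a list of $\omega(x)$ reassignments, where $1\le\omega(x)\le N$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is a bijection $I\mapsto\mu_I$ from the ideals of $X$ to the solutions, and $\mu_X$ is computed.
\item If $I$ and $I\cup\{x\}$ are different ideals, then the reassignments listed for $x$ turn $\mu_I$ into $\mu_{I\cup\{x\}}$, and their reversals turn it back.
\item If $x$ lies in exactly one of the ideals $I$ and $I'$, then $d(\mu_I,\mu_{I'})\ge\omega(x)$.
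\end{enumerate}
\end{lemma}

We call $\omega(x)$ the \emph{weight} of $x$.
Example~\ref{ex:main} has three incomparable moves, of weights $100$, $2$ and $2$.

\subsection{A lower bound on the number of reassignments}

For $Q\subseteq X$, let $i(Q)$ be the number of ideals of $Q$ in the induced order. Put
\[
X_t=\{x\in X:\omega(x)\ge t\},\qquad s_t=i(X_t),\qquad \Phi=\sum_{t=1}^N(s_t-1).
\]
Thus $s_1=s$.
As $I$ ranges over the ideals of $X$, the set $I\cap X_t$ ranges over all ideals of $X_t$.

\begin{lemma}\label{lem:lower}
We have $s-1\le\Phi\le\Lambda$, and $\omega(x)\le\Delta$ for every move $x$.
\end{lemma}

\begin{proof}
Along any ordering of the solutions, $I\cap X_t$ takes $s_t$ values, so it changes at least $s_t-1$ times.
By Lemma~\ref{lem:moves}(iii), at least $s_t-1$ steps therefore reassign $t$ or more workers.
Summing over $t$ gives $\Phi\le\Lambda$, and the term $t=1$ gives $s-1\le\Phi$.
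Taking $t=\omega(x)$, for which $s_t\ge2$, gives the last claim.
\end{proof}

\section{Splitting on heavy moves}\label{sec:split}

Fix a linear order on $X$ that extends $\preceq$, and call it the \emph{list order}.
The \emph{class} of a move $x$ is $\lfloor\log_2\omega(x)\rfloor$.

\begin{definition}\label{def:pivot}
Let $Q\subseteq X$ be nonempty.
Let $H$ be the set of its moves of highest class, and put $h=|H|$ and $b=\lceil h^{1/4}\rceil$.
Let $B$ consist of the $b$ moves of $H$ that follow its first $\lfloor(h-b)/2\rfloor$ moves in list order.
The \emph{pivot} of $Q$ is the first $x\in B$ that maximises
\[
\min\bigl\{|\{y\in B:y\preceq x\}|,\ |\{y\in B:y\succeq x\}|\bigr\}.
\]
We write $Q^0=\{y\in Q:y\not\succeq x\}$ and $Q^1=\{y\in Q:y\not\preceq x\}$.
\end{definition}

The sets $Q^0$ and $Q^1$ hold the moves that remain undecided once $x$ has been excluded or included, respectively.
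The rule ensures that neither side has very few ideals and that both sides make progress.

\begin{lemma}\label{lem:balance}
If $Q$ has width at most $k$, then each of $Q^0$ and $Q^1$ has at least $h/4$ ideals and omits at least $h^{1/4}/(2k)$ moves of $H$.
\end{lemma}

\begin{proof}
The set $Q^0$ contains all moves of $H$ before $x$ in list order, and $Q^1$ contains all those after it.
So each has at least $\lfloor(h-b)/2\rfloor+1\ge(h-b+1)/2$ ideals.
This is at least $h/4$, because $b\le h/2+1$.
By Dilworth's theorem, $B$ contains a chain of at least $b/k$ moves.
For the middle move of this chain, the minimum in Definition~\ref{def:pivot} is at least $b/(2k)$.
Hence the same is true for the pivot.
\end{proof}

Repeated splitting defines a binary \emph{search tree} $T$.
A node $v$ carries disjoint sets $J_v$ and $Q_v$ such that $J_v$ and $J_v\cup Q_v$ are ideals.
It represents the $i(Q_v)$ ideals between these two, of which $J_v\cup Q_v$ is called the \emph{top} of $v$.
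The root carries $(\emptyset,X)$.
If $Q_v$ is empty, then $v$ is a leaf, and we identify it with the ideal $J_v$.
Otherwise let $x_v$ be the pivot of $Q_v$.
The \emph{0-child} of $v$ carries $(J_v,Q_v^0)$ and represents those ideals of $v$ that omit $x_v$.
The \emph{1-child} carries $(J_v\cup(Q_v\setminus Q_v^1),Q_v^1)$ and represents those that contain $x_v$.
Every ideal is thus exactly one leaf.
Classes of pivots never increase down the tree.

The \emph{anchor} of an internal node $v$ is the ideal
\[
a(v)=J_v\cup Q_v^0\cup\{x_v\},
\]
which is a leaf below the 1-child.
The \emph{link} of $v$ is an edge of weight $\omega(x_v)$ joining $a(v)$ to the top of the 0-child.

\begin{lemma}\label{lem:links}
The links form a spanning tree $S$ on the ideals. Root it at $X$.
\begin{enumerate}[label=(\roman*)]
\item For each node $v$ of $T$, the links of $v$ and its descendants form a subtree of $S$ that spans the leaves below $v$ and is rooted at the top of $v$. If $v$ is internal, the parent in $S$ of the top of its 0-child is $a(v)$.
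\item The total weight of $S$ is at most $2\Phi$.
\item Each link on the path in $S$ between different ideals $I$ and $I'$ has weight less than $2d(\mu_I,\mu_{I'})$.
\end{enumerate}
\end{lemma}

\begin{proof}
The link of $v$ hangs the tree of the 0-child, by its top, from a vertex of the tree of the 1-child.
The 1-child has the same top as $v$.
By induction, $S$ is a spanning tree and (i) holds.

For (ii), let $t=2^j\le N$.
The nodes with pivots in $X_t$ are those for which $Q_v$ meets $X_t$, and they are closed under taking ancestors.
Removing them leaves a number of subtrees.
The set $I\cap X_t$ is constant on the leaves of each subtree.
It differs between any two subtrees, since they are separated by a pivot in $X_t$.
So there are $s_t$ subtrees, and $s_t-1$ nodes were removed.
A move of class $c$ has weight at most $\sum_{j=0}^c2^j$, and so the weight of $S$ is at most
\[
\sum_{j:\,2^j\le N}2^j(s_{2^j}-1)\le2\Phi.
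\]
The inequality holds because at least $2^{j-1}$ integers $t$ lie in $(2^{j-1},2^j]$, and each has $s_t\ge s_{2^j}$.

For (iii), let $v$ be the lowest common ancestor of $I$ and $I'$ in $T$.
By (i), the path uses only links of $v$ and its descendants, and these have weight less than $2\omega(x_v)$.
Exactly one of $I$ and $I'$ contains $x_v$, so Lemma~\ref{lem:moves}(iii) applies.
\end{proof}

The next two lemmas, proved in Appendix~\ref{app:proofs}, show that splits can be carried out quickly.

\begin{lemma}\label{lem:compare}
In time $O(\min\{N^2+s,N^4\})$ one can build a table that decides in constant time whether $x\preceq y$.
\end{lemma}

\begin{lemma}\label{lem:fastsplit}
Given this table, subsets of $X$ can be represented so that the following hold.
The representation of $X$ is built in time $O(s)$.
From the representation of a nonempty $Q$ with $i(Q)<2K$, where $K\ge2$, one obtains the pivot and representations of $Q^0$ and $Q^1$ in time $O(\sqrt K\log^4K)$, leaving the representation of $Q$ intact.
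Both times are also bounded by a polynomial in $N$.
\end{lemma}

\section{The algorithm}\label{sec:algorithm}

\subsection{The algorithm: in detail}

The algorithm performs a depth-first search of $S$ without storing $S$ or $T$.
It has two parts.
Algorithm~\ref{alg:rec} plans the search and writes instructions to a queue, and Algorithm~\ref{alg:main} carries them out.
The instructions {\sc Undo}~$x$ and {\sc Redo}~$x$ have weight $\omega(x)$, and they update the array as in Lemma~\ref{lem:moves}(ii).
The instruction {\sc Output} has weight one.
The constant $C$ and the polynomial $\sigma=\sigma(N)$ below are those of Lemma~\ref{lem:stretch}.

\begin{algorithm}\label{alg:main}
\mbox{}
\begin{description}
\item[Step 1.1.] Apply Lemma~\ref{lem:moves}. If there is no solution, report this and stop. Otherwise write $\mu_X$ into the array.
\item[Step 1.2.] Build the table of Lemma~\ref{lem:compare} and the representation of $X$.
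\item[Step 1.3.] Start Algorithm~\ref{alg:rec} $(X,\emptyset,0)$. Pause it when the total weight in the queue exceeds $\sigma$, unless it finishes first.
\item[Step 1.4.] While the queue is nonempty, remove its first instruction and carry it out. Then, if that instruction had weight $\omega$, resume Algorithm~\ref{alg:rec} for $C\omega$ steps, stopping sooner if it finishes or if the weight in the queue exceeds $\sigma$.
\end{description}
\end{algorithm}

At each split, Algorithm~\ref{alg:rec} enters the 1-child and leaves itself a \emph{note} about the 0-child.
The note is passed down $T$ until it reaches the anchor, where it is acted upon.
Sets and notes are passed by pointer.

\begin{algorithm}\label{alg:rec}
$(Q,\cL,e)$, where $Q\subseteq X$, $\cL$ is a list of notes and $e\in\{0,1\}$.
\begin{description}
\item[Step 2.1.] If $Q\ne\emptyset$, do the following and return.
Find the pivot $x$ and the sets $Q^0$ and $Q^1$.
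Put each note $(y,\cdot,\cdot)$ of $\cL$ into a list $\cL^0$ if $y\prec x$, and into a list $\cL^1$ otherwise.
Append the note $(x,Q^0,\cL^0)$ to $\cL^1$.
Call Algorithm~\ref{alg:rec} $(Q^1,\cL^1,e)$.
\item[Step 2.2.] If $e=0$, write {\sc Output}.
\item[Step 2.3.] For each note $(y,Q',\cL')$ of $\cL$ in turn, write {\sc Undo} $y$, call Algorithm~\ref{alg:rec} $(Q',\cL',1-e)$, and write {\sc Redo} $y$.
\item[Step 2.4.] If $e=1$, write {\sc Output}.
\end{description}
\end{algorithm}

We can now state our results. Both are proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} solves {\sc Constrained Stable Matchings}, listing the solutions in place, in time $O(N^2+\Lambda)$ and in space polynomial in $N$.
If it outputs $\mu_1,\dots,\mu_s$ in this order, with $s\ge1$, then:
\begin{enumerate}[label=(\roman*)]
\item $\sum_{j<s}d(\mu_j,\mu_{j+1})\le4\Phi\le4\Lambda$, and $d(\mu_j,\mu_{j+1})\le3\Delta$ for all $j<s$;
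\item the time before $\mu_1$ is output is polynomial in $N$, and the time between the outputs of $\mu_j$ and $\mu_{j+1}$ is $O(d(\mu_j,\mu_{j+1}))$, and hence $O(\Delta)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:explicit}
Let $s\ge2$ and $\lambda=N/\ln s$.
Then Algorithm~\ref{alg:main} lists the solutions in place in time $O(N^2+s\lambda\ln(2+\lambda))$.
For every divisor $g\ge2$ of $N$, there is a market with $s=g^{N/g}$ on which every in-place algorithm needs time $\Omega(s\lambda\ln(2+\lambda))$.
\end{theorem}

\subsection{The algorithm: an example}

In Example~\ref{ex:main}, let $x$ be the move of weight $100$, and let $y$ and $z$, in list order, be the moves of weight $2$.
We have $s_1=s_2=8$ and $s_t=2$ for $3\le t\le100$, so $\Phi=112$.
An order that makes $x$ once and a light move at each of the other six steps shows that $\Lambda=112$.

The first pivot is $x$, followed by $y$ and then $z$ on every branch.
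Writing ideals as words, the links are
\[
xyz\text{--}yz,\quad xyz\text{--}xz,\quad xyz\text{--}xy,\quad xz\text{--}x,\quad yz\text{--}z,\quad yz\text{--}y,\quad z\text{--}\emptyset.
\]
Only the first is heavy.
The search starts at $xyz$ and outputs
\[
xyz,\quad z,\quad \emptyset,\quad y,\quad yz,\quad x,\quad xz,\quad xy.
\]
Consecutive solutions differ in $102,2,2,2,104,2$ and $4$ workers, which is $218$ in all.
However many small blocks were added, the large block would still be changed only twice.

\appendix
\section*{APPENDIX}

\section{Order terminology and notation}\label{app:notation}

We write $x\prec y$ if $x\preceq y$ and $x\ne y$.
The move $y$ \emph{covers} $x$ if $x\prec y$ and no move lies strictly between them; in that case $xy$ is an arc.
A \emph{chain} is a set of pairwise comparable moves, and an \emph{antichain} is a set of pairwise incomparable moves.
The \emph{width} of a set is the size of its largest antichain.
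Dilworth's theorem states that a set of width $k$ is a union of $k$ chains \citep{Dilworth}.

An ideal is determined by its maximal elements, so $i(Q)$ is also the number of antichains of $Q$, including the empty one.
Consequently, if $Q$ has width $k$ and contains $\alpha$ incomparable pairs, then
\begin{equation}\label{eq:basic}
i(Q)\ge2^k\qquad\text{and}\qquad i(Q)\ge1+|Q|+\alpha.
\end{equation}

\section{Proofs omitted from the main text}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:moves}]
The constraints require certain participants of the one-to-one market to be matched, and they forbid certain worker-position pairs.
By Proposition~\ref{prop:rot}(b), the first kind of requirement holds in all stable matchings or in none, and we check it on one of them.

Add vertices $\bot$ and $\top$ to the digraph of rotations, with arcs from $\bot$ to all other vertices and from all other vertices to $\top$.
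In the notation of Proposition~\ref{prop:rot}, put $\rho_0(w)=\bot$ and $\rho_{q+1}(w)=\top$.
Stable matchings correspond to closed sets that contain $\bot$ and omit $\top$.
The matching contains $(w,p_j)$ exactly when the set contains $\rho_j(w)$ and omits $\rho_{j+1}(w)$.
For each forbidden pair of the form $(w,p_j)$, add an arc from $\rho_{j+1}(w)$ to $\rho_j(w)$.
Other forbidden pairs occur in no stable matching.
The solutions now correspond to the closed sets of the enlarged digraph that contain $\bot$ and omit $\top$.

If $\bot$ and $\top$ are in the same strong component, there is no such set.
Otherwise let the moves be the strong components other than those of $\bot$ and $\top$, with the arcs that they inherit.
No arc enters the component of $\bot$, and none leaves that of $\top$.
So the sets in question are the unions of the component of $\bot$ with an ideal of moves.
This proves (i).

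If a move $x$ contains rotations of $w$, they are consecutive, say $\rho_j(w),\dots,\rho_l(w)$.
Then $w$ holds one of $p_0,\dots,p_{j-1}$ when $x\notin I$, and one of $p_l,\dots,p_q$ when $x\in I$.
If two ideals differ only in $x$, her positions are exactly $p_{j-1}$ and $p_l$.
List a reassignment of $w$ under $x$ if these two belong to different firms.
This gives (ii).
The positions of a firm are consecutive in her ranking, so for a listed worker no firm has a position in both ranges.
This gives (iii).

The ideals $\{y:y\prec x\}$ and $\{y:y\preceq x\}$ give different solutions, so $\omega(x)\ge1$.
Finding the strong components and scanning the workers' lists takes time $O(N^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let the level $\ell(x)$ be the number of moves in a longest chain with largest element $x$, and let $L_j$ be the set of moves of level $j$.
The levels are antichains, and they are computed in time $O(N^2)$.
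Discard repeated arcs, and define
\[
A_j=\{u:\ell(u)\le j\text{ and }u\not\prec z\text{ for some }z\in L_j\}.
\]
Every move of level greater than $j$ lies above a move of $L_j$.
So if $\ell(u)\le j$ and $u\notin A_j$, then $u$ lies below all moves of level greater than $j$, and none of them covers $u$.
In particular, $A_{j+1}\subseteq A_j\cup L_{j+1}$.
Also, if $u\in A_j$, $u\prec y$ and $\ell(y)\le j$, then $y\in A_j$.

We proceed in rounds, starting from $A_1=L_1$.
At the start of round $j$ we know $A_j$, sorted by level, and for each $u\in A_j$ the moves $y$ of level at most $j$ that cover $u$.
Take the moves $u\in A_j$ in decreasing order of level, and compute the following bit vectors indexed by $L_{j+1}$:
\[
E_j(u)=\bigcup_y D_j(y),\qquad D_j(u)=E_j(u)\cup\{z\in L_{j+1}:uz\text{ is an arc}\}.
\]
The union is over the known covers $y$ of $u$.
By induction, $D_j(u)=\{z\in L_{j+1}:u\prec z\}$.
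A move $z\in L_{j+1}$ covers $u$ exactly when $uz$ is an arc and $z\notin E_j(u)$.
Finally, $A_{j+1}$ consists of $L_{j+1}$ and those $u\in A_j$ with $D_j(u)\ne L_{j+1}$.
This prepares the next round.

For each $u$, the vectors $D_j(u)$ exist for consecutive values of $j$, and at the end we copy them into an array.
If $\ell(z)=j+1>\ell(u)$, then $u\prec z$ exactly when $D_j(u)$ does not exist or contains $z$.
If $\ell(z)\le\ell(u)$, then $u\not\prec z$.
Queries therefore take constant time.

Let $c_j$ be the number of covering pairs within $A_j$.
Counting each vector operation as one, the rounds use $O(N^2+\sum_j(|A_j|+c_j))$ operations.
For a move $z$, let $Y_z$ be the set of moves of smaller level that are incomparable with $z$.
Then $A_j\setminus L_j=\bigcup_{z\in L_j}Y_z$.
A covering pair within $A_j$ either is an arc entering $L_j$ or lies within one of these sets $Y_z$.
Adding $z$ to the antichains of $Y_z$, over all $z$, gives distinct antichains of $X$.
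Hence $\sum_z i(Y_z)\le s$.

We claim that any partially ordered set $Y$ has at most $4i(Y)$ covering pairs.
Suppose that $y$ covers $u$.
Let $\beta$ be the number of elements that cover $u$, and $\gamma$ the number that $y$ covers.
Charge the pair to $y$ if $\gamma\le\beta$, and to $u$ otherwise.
In the first case $y$ is the upper end of $\gamma\le\beta$ pairs, and it is incomparable with the $\beta-1$ other covers of $u$.
The second case is symmetric.
So an element that is incomparable with $\nu$ others is charged at most $\nu+1$ times as an upper end, and at most $\nu+1$ times as a lower end.
The claim follows from \eqref{eq:basic}.
The rounds thus use $O(N^2+s)$ operations.

If every level has at most $4\log_2N$ moves, each operation takes constant time.
In every case round $j$ takes time $O(N^2|L_{j+1}|)$, for a total of $O(N^4)$.
If some level has more than $4\log_2N$ moves, then $N^4\le s$ by \eqref{eq:basic}.
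This proves the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fastsplit}]
Represent $Q$ by a 2-3 tree whose leaves are its moves in list order.
Such a tree has logarithmic height, and two such trees can be concatenated by changing a logarithmic number of vertices \citep{AHU}.
We copy these vertices instead of changing them, so that old trees remain intact.
A vertex whose leaves form the set $Y$ stores the minimal elements of $Y$, its maximal elements, its highest class, and the number of its moves in that class.
If $Y$ has width $k$, these data are computed from those of the children in time $O(k^2)$.

Build the tree of $X$ from the leaves up.
A vertex of height $j$ has $i(Y)>2^j$.
By \eqref{eq:basic}, its cost is
\[
O(\log^2 i(Y))=O\bigl(i(Y)^{1/2}\bigr)=O\bigl(2^{-j/2}(i(Y)-1)\bigr).
\]
Vertices of the same height have disjoint sets $Y$, and hence different nonempty antichains.
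Their values $i(Y)-1$ therefore sum to at most $s$, and the total cost is $O(s)$.

Now let $i(Q)<2K$.
Then $|Q|<2K$, and both the width of $Q$ and the height of its tree are $O(\log K)$.
The stored counts locate each move of $B$ in time $O(\log K)$.
The pivot $x$ is then found with $O(b^2)=O(\sqrt K)$ comparisons.

To obtain $Q^0$, call $y\in Q$ red if $y\succeq x$, and white otherwise.
Suppose that in list order a red move is immediately followed by a white one $r$ times, giving $z_1,y_1,\dots,z_r,y_r$.
For $j\le l$ we have $y_l\not\preceq z_j$ by the list order, and $z_j\not\preceq y_l$ because $y_l$ is white.
So $Q$ has at least $r(r+1)/2$ incomparable pairs, and $r=O(\sqrt K)$ by \eqref{eq:basic}.
The colour changes at most $2r+1$ times along the list.
It follows that only $O(\sqrt K\log K)$ vertices of the tree have leaves of both colours.

A vertex has only red leaves exactly when its minimal elements are red.
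It has only white leaves exactly when its maximal elements are white.
Both tests take time $O(\log K)$.
Descending from the root through the vertices with both colours, we find the $O(\sqrt K\log K)$ maximal white subtrees, and we concatenate them in order.
Each concatenation creates $O(\log K)$ vertices, at a cost of $O(\log^2K)$ each.
The total is $O(\sqrt K\log^4K)$.
The set $Q^1$ is obtained symmetrically.

All widths and all numbers of subtrees above are at most $|X|\le N^2$, which gives the polynomial bounds.
\end{proof}

We prove Theorem~\ref{thm:main} in two parts, with two lemmas in between.

\medskip
\noindent{\bf Proof of correctness.}
We claim that each call of Algorithm~\ref{alg:rec} belongs to a node $v$ of $T$, in the following sense.
\begin{itemize}
\item $Q=Q_v$, and the instructions written so far lead to the top of $v$.
\item $e$ is the parity of the depth of this top in $S$.
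\item $\cL$ consists of the notes made at those proper ancestors $u$ of $v$ whose anchors are leaves below $v$ (or $v$ itself, if $v$ is a leaf).
\end{itemize}
This is true of the first call.
Suppose that it is true at an internal node $v$, and let $u$ have its note in $\cL$.
Then $v$ lies in the subtree of the 1-child of $u$, so $x_v\in Q_u\setminus\{x_u\}$.
By the definition of $a(u)$, we have $x_v\notin a(u)$ exactly when $x_u\prec x_v$.
Step 2.1 therefore sends each note towards its anchor.
The anchor of $v$ itself is below the 1-child.
So $\cL^0$ and $\cL^1$ are the correct lists for the two children, and the claim holds for the call made in Step 2.1.

At a leaf $I$, the list consists of the notes of all $u$ with $a(u)=I$.
By Lemma~\ref{lem:links}(i), these correspond to the children of $I$ in $S$.
For each of them, Step 2.3 crosses the link to the top of the 0-child of $u$, makes the correct call for that node, and crosses back.
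By induction on the height of $I$ in $S$, every call ends at the ideal where it began.
This proves the claim, and shows that the instructions perform a depth-first search of $S$.
Each ideal is output once: on entry if its depth is even, and on exit if it is odd.
That Algorithm~\ref{alg:main} carries out all the instructions is shown in the proof of complexity.

Every link is crossed twice, so Lemmas~\ref{lem:lower} and~\ref{lem:links}(ii) give $\sum_jd(\mu_j,\mu_{j+1})\le4\Phi\le4\Lambda$.

A crossing that descends to even depth is immediately followed by an output.
A crossing that ascends from odd depth is immediately preceded by one.
Every other crossing ends at odd depth, so the next crossing is of one of these two kinds.
Hence at most three links are crossed between consecutive outputs, and $d(\mu_j,\mu_{j+1})\le3\Delta$ by Lemma~\ref{lem:lower}.
This proves part (i) of the theorem.

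The search immediately recrosses a link only at a leaf of $S$, where it makes an output.
So the links crossed between consecutive outputs form the path in $S$ between them.
By Lemma~\ref{lem:links}(iii), their total weight is less than $6d(\mu_j,\mu_{j+1})$. \qed

\medskip

We divide the work of Algorithm~\ref{alg:rec} among the internal nodes of $T$.
The \emph{account} of $v$ contains the split at $v$, the constant work spent on the note of $v$ at each node that receives it, and the constant overhead of the calls for the two children of $v$.
This covers all the work, apart from a constant for the first call.
By Lemma~\ref{lem:links}(i), the call for $v$ contains the calls for all its descendants and both crossings of its link.
In particular, all work in the account of $v$ is done during that call.

\begin{lemma}\label{lem:accounts}
For every internal node $u$, the accounts of the internal nodes $v$ in the subtree of $u$ sum to $O(\sum_v\omega(x_v))$, where the sum is over the same nodes.
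\end{lemma}

\begin{proof}
For $K=2,4,8,\dots$, call $v$ a \emph{$K$-node} if $K\le i(Q_v)<2K$.
We first show that
\begin{quote}
$(\ast)$ a downward path in $T$ contains $O(K^{3/7}\log K)$ $K$-nodes with pivots of any one class.
\end{quote}
These nodes are consecutive on the path, say $v_1,\dots,v_r$.
Let $h_j$ be the number of moves of that class in $Q_{v_j}$.
For $j<r$, Lemma~\ref{lem:balance} shows that the child of $v_j$ off the path has at least $h_j/4$ leaves.
These sets of leaves are disjoint, and they have fewer than $2K$ members in all.
So at most $8K^{3/7}$ indices $j<r$ have $h_j>K^{4/7}$.

Put $k=\log_2(2K)$, which bounds the widths by \eqref{eq:basic}.
Lemma~\ref{lem:balance} also gives $h_{j+1}\le h_j-h_j^{1/4}/(2k)$.
By concavity,
\[
h_{j+1}^{3/4}\le h_j^{3/4}-\frac{3}{8k}.
\]
So at most $1+\frac83kK^{3/7}$ indices have $h_j\le K^{4/7}$.
This proves $(\ast)$.

The note of a $K$-node $v$ is passed along a single downward path, of length at most $|Q_v|<2K$.
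If $\omega(x_v)>K$, then Lemma~\ref{lem:fastsplit} shows that the account of $v$ is $O(K)=O(\omega(x_v))$, as required.

Call the other $K$-nodes \emph{light}.
The pivots at and below a light $K$-node belong to at most $1+\log_2K$ classes.
Summing $(\ast)$ over these classes and over the scales $K'\le K$ shows that its note travels $O(K^{3/7}\log^2K)$ steps.
Its account is therefore $O(\sqrt K\log^4K)$.

Let $u$ have $n_u$ leaves below it.
No $K$-node has two children that are $K$-nodes, so the $K$-nodes in the subtree of $u$ form disjoint downward paths.
The first nodes of different maximal paths have disjoint sets of leaves, so there are at most $n_u/K$ such paths.
By $(\ast)$, each contains $O(K^{3/7}\log^2K)$ light nodes.
The accounts of all light nodes thus sum to
\[
\sum_{K=2,4,8,\dots}\frac{n_u}{K}\cdot O\bigl(K^{3/7}\log^2K\cdot K^{1/2}\log^4K\bigr)
=O\Bigl(n_u\sum_{j\ge1}2^{-j/14}j^6\Bigr)=O(n_u).
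\]
The subtree has $n_u-1\ge n_u/2$ internal nodes, and each pivot has weight at least one.
\end{proof}

\begin{lemma}\label{lem:stretch}
Algorithm~\ref{alg:rec} uses working space polynomial in $N$.
There are an integer constant $C\ge1$ and a polynomial $\sigma=\sigma(N)$ such that, in any stretch of its run during which it writes instructions of total weight $U$, it performs at most $CU+\sigma$ steps.
\end{lemma}

\begin{proof}
The open calls for leaves correspond to a path from the root of $S$, which has at most $|X|+1$ vertices.
Before, between or after them, at most $|X|$ calls for internal nodes are open in succession.
So polynomially many calls are open at any time.
Each account is polynomial by Lemma~\ref{lem:fastsplit}.
The trees and lists that a call creates have polynomial size, and they can be discarded when it returns.
This bounds the space.

Fix a stretch.
The accounts of the calls that are open at either end contribute a fixed polynomial, which we take for $\sigma$.
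All other work in the stretch is in the accounts of nodes whose calls lie wholly within it.
These nodes form a disjoint union of complete subtrees of $T$, and the instructions for their links are written during the stretch.
By Lemma~\ref{lem:accounts}, their accounts sum to $O(U)$.
\end{proof}

\noindent{\bf Proof of complexity.}
Steps 1.1 and 1.2 take time $O(N^2+s)$, and this time is also polynomial in $N$.
By Lemmas~\ref{lem:links}(ii) and~\ref{lem:accounts}, the whole run of Algorithm~\ref{alg:rec} takes time $O(1+\Phi)$.
The instructions have total weight at most $4\Phi+s$, and each is carried out in time proportional to its weight.
The total time is $O(N^2+\Phi)$, which is $O(N^2+\Lambda)$ by Lemma~\ref{lem:lower}.

The weight in the queue never exceeds $\sigma+N$.
So the space is polynomial, and by Lemma~\ref{lem:stretch} so is the time taken by Step 1.3.
The first instruction is {\sc Output}.

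Suppose that an iteration of Step 1.4 ends with the queue empty and Algorithm~\ref{alg:rec} unfinished.
Consider the last time that Step 1.3, or an iteration of Step 1.4, ended with weight more than $\sigma$ in the queue.
Let $U$ be the weight written since then.
The weight removed since then exceeds $\sigma+U$, and every iteration since then gave Algorithm~\ref{alg:rec} its full number of steps.
It has therefore performed more than $C(\sigma+U)\ge CU+\sigma$ steps, contrary to Lemma~\ref{lem:stretch}.
Hence all instructions are carried out.

An iteration that removes an instruction of weight $\omega$ takes time $O(\omega)$.
We saw that the instructions between the outputs of $\mu_j$ and $\mu_{j+1}$ have total weight less than $6d(\mu_j,\mu_{j+1})$.
This proves part (ii), and with it Theorem~\ref{thm:main}. \qed

\medskip

For Theorem~\ref{thm:explicit} we need to know that heavy moves alone cannot generate many solutions.

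\begin{lemma}\label{lem:entropy}
For every integer $t\ge1$, we have $\ln s_t\le4N(\ln t+2)/t$.
\end{lemma}

\begin{proof}
We work in the one-to-one market, which has at most $2N$ participants.
A move \emph{touches} a participant if one of its rotations involves that participant.
By Proposition~\ref{prop:rot}(a), the moves of $X_t$ that touch a participant $p$ form a chain.
Any $j$ of them touch at least $j$ participants on the side opposite to $p$, since they contain $j$ different pairs involving $p$.
Also, each $x\in X_t$ touches at least $t$ participants on each side.
Indeed, it touches the workers that it reassigns, and the distinct positions that they hold in the matching of the ideal $\{y:y\prec x\}$.
So for $j\ge1$, any $j$ moves of the chain touch at least $\max\{j,t\}$ participants on the side opposite to $p$.

Let $I$ be a uniformly random ideal of $X_t$, and let $Z_p$ be the number of its moves that touch $p$.
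The value $Z_p$ determines which moves of the chain of $p$ lie in $I$, and all these values together determine $I$.
Order the participants in any way.
By the chain rule for entropy, $\ln s_t$ is the sum over $p$ of the entropy of $Z_p$ conditional on the earlier values.

Fix $p$, with chain $x_1\prec\dots\prec x_q$.
Call $x_j$ \emph{revealed} if it touches a participant earlier than $p$.
Let $\alpha$ be the largest index of a revealed move in $I$, or $0$ if there is none.
Let $\beta$ be the smallest index of a revealed move outside $I$, or $q+1$ if there is none.
The earlier values determine $\alpha$ and $\beta$, and $\alpha\le Z_p<\beta$.
Put $U=Z_p-\alpha$ and $V=\beta-1-Z_p$.
The conditional entropy of $Z_p$ is at most
\[
\mathbb E\ln(\beta-\alpha)=\mathbb E\ln(1+U+V)\le\mathbb E\ln(1+U)+\mathbb E\ln(1+V).
\]

Now choose the order uniformly at random, independently of $I$, and condition on $I$.
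If $V\ge j\ge1$, then the $j$ moves $x_{Z_p+1},\dots,x_{Z_p+j}$ exist and are unrevealed.
So $p$ precedes a fixed set of at least $\max\{j,t\}$ other participants.
This has probability at most $1/(\max\{j,t\}+1)$. Therefore
\[
\mathbb E\ln(1+V)=\sum_{j\ge1}\Pr(V\ge j)\ln\Bigl(1+\frac1j\Bigr)
\le\sum_{j\le t}\frac1{j(t+1)}+\sum_{j>t}\frac1{j(j+1)}\le\frac{\ln t+2}{t}.
\]
The same bound holds for $U$.
Summing over the participants proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Lemma~\ref{lem:entropy} with $t=1$ gives $\lambda\ge1/8$.
Put $\tau=\lceil c\lambda\ln(2+\lambda)\rceil$, where $c$ is a large absolute constant.
Then $\ln\tau+2\le\ln(2c)+2\ln(2+\lambda)+2$, which is at most $(c/8)\ln(2+\lambda)$ once $c$ is large enough.
Hence $(\ln\tau+2)/\tau\le1/(8\lambda)$.
By Lemma~\ref{lem:entropy}, we have $s_t\le s_\tau\le\sqrt s$ for all $t\ge\tau$, and so
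\[
\Phi\le\tau s+N\sqrt s\le(\tau+1)s+N^2=O\bigl(N^2+s\lambda\ln(2+\lambda)\bigr).
\]
The running time was shown above to be $O(N^2+\Phi)$.
The markets for the lower bound are given in Appendix~\ref{app:examples}.
\end{proof}

\section{Examples with many stable matchings}\label{app:examples}

We first verify the claim in Example~\ref{ex:main}.
A stable matching of a cyclic block is perfect, since all pairs in the block are acceptable.
Let $c_j$ be the offset of the pair containing $w_j$, and suppose that $c_j>c_{j+1}$.
If $f$ employs $w_{j+1}$, then $(w_j,f)$ has offset $c_{j+1}+1\le c_j$.
This pair is not in the matching, so the inequality is strict, and the pair blocks.
Thus $c_j\le c_{j+1}$ all around the cycle, and the offset is constant.
Conversely, if the offset is constant, no pair can offer its worker a smaller offset and its firm a larger one.

\medskip
\noindent{\bf The bound of Theorem~\ref{thm:explicit} is attained.}
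Take $N/g$ separate cyclic blocks of size $g\ge2$, with no constraints.
There are $s=g^{N/g}$ solutions, and any two differ in at least $g$ workers.
So $\Lambda\ge(s-1)g$.
Here $\lambda=g/\ln g$, and therefore $\lambda\ln(2+\lambda)=O(g)$.
It follows that $\Lambda=\Omega(s\lambda\ln(2+\lambda))$.

\medskip
\noindent{\bf One move per step is not enough.}
Let $N$ be a multiple of four.
Take one block of size $N/2$, constrained to two offsets as in Example~\ref{ex:main}, and $N/4$ blocks of size two.
There are $s=2^{N/4+1}$ solutions, which we may regard as binary words with one digit for each block.
The reflected binary Gray code changes one digit at each step.
If the large block is given the digit that changes least often, the code makes $2(s-2)+N/2=O(s)$ reassignments.
If it is given the digit that changes most often, the code makes at least $Ns/4$.
Algorithm~\ref{alg:main} lists these solutions in time $O(s)$.

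\begin{thebibliography}{99}

\bibitem[Aho et~al.(1974)]{AHU}
A.~V. Aho, J.~E. Hopcroft and J.~D. Ullman.
\emph{The Design and Analysis of Computer Algorithms}. Addison-Wesley, 1974.

\bibitem[Brenner and Fink(2026)]{BrennerFink}
S.~Brenner and J.~Fink.
Work on listing the ideals and antichains of a poset, 2026. Result as reported in \citet[Section~1.3]{Cardinal}.

\bibitem[Cai and Thomas(2019)]{CaiThomas}
L.~Cai and C.~Thomas.
Representing all stable matchings by walking a maximal chain. arXiv:1910.04401, 2019.

\bibitem[Cardinal et~al.(2026)]{Cardinal}
J.~Cardinal, P.~Herkenrath, T.~M\"utze and F.~Verciani.
A simple algorithm for computing Hamilton paths on independent set polytopes. arXiv:2609.07304, 2026.

\bibitem[Dias et~al.(2003)]{Dias}
V.~M.~F. Dias, G.~D. da~Fonseca, C.~M.~H. de~Figueiredo and J.~L. Szwarcfiter.
The stable marriage problem with restricted pairs. \emph{Theoretical Computer Science}, 306:391--405, 2003.

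\bibitem[Dilworth(1950)]{Dilworth}
R.~P. Dilworth.
A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics}, 51:161--166, 1950.

\bibitem[Eirinakis et~al.(2012)]{Eirinakis}
P.~Eirinakis, D.~Magos, I.~Mourtos and P.~Miliotis.
Finding all stable pairs and solutions to the many-to-many stable matching problem. \emph{INFORMS Journal on Computing}, 24:245--259, 2012.

\bibitem[Gale and Sotomayor(1985)]{GaleSotomayor}
D.~Gale and M.~Sotomayor.
Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics}, 11:223--232, 1985.

\bibitem[Gangam et~al.(2018)]{Gangam}
R.~R. Gangam, T.~Mai, N.~Raju and V.~V. Vazirani.
A structural and algorithmic study of stable matching lattices of ``nearby'' instances, with applications. arXiv:1804.05537, 2018.

\bibitem[Gusfield(1987)]{Gusfield}
D.~Gusfield.
Three fast algorithms for four problems in stable marriage. \emph{SIAM Journal on Computing}, 16:111--128, 1987.

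\bibitem[Gusfield and Irving(1989)]{GusfieldIrving}
D.~Gusfield and R.~W. Irving.
\emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.

\bibitem[Gutin et~al.(2022)]{GNY}
G.~Z. Gutin, P.~R. Neary and A.~Yeo.
Finding all stable matchings with assignment constraints. arXiv:2204.03989, 2022; revised 2024.

\bibitem[Habib et~al.(2001)]{Habib}
M.~Habib, R.~Medina, L.~Nourine and G.~Steiner.
Efficient algorithms on distributive lattices. \emph{Discrete Applied Mathematics}, 110:169--187, 2001.

\bibitem[Irving and Leather(1986)]{IrvingLeather}
R.~W. Irving and P.~Leather.
The complexity of counting stable marriages. \emph{SIAM Journal on Computing}, 15:655--667, 1986.

\bibitem[Karlin et~al.(2018)]{Karlin}
A.~R. Karlin, S.~Oveis~Gharan and R.~Weber.
A simply exponential upper bound on the maximum number of stable matchings. In \emph{Proceedings of STOC}, 2018.

\bibitem[Kawarabayashi et~al.(2026)]{Kawarabayashi}
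K.~Kawarabayashi, H.~Wada and M.~Yoneda.
A sub-$3^n$ upper bound on the number of stable matchings. arXiv:2611.06604, 2026.

\bibitem[Ng and Hirschberg(1990)]{NgHirschberg}
C.~Ng and D.~S. Hirschberg.
Lower bounds for the stable marriage problem and its variants. \emph{SIAM Journal on Computing}, 19:71--77, 1990.

\bibitem[Palmer and P\'alv\"olgyi(2021)]{Palmer}
C.~Palmer and D.~P\'alv\"olgyi.
At most $3.55^n$ stable matchings. In \emph{Proceedings of FOCS}, 2021. arXiv:2011.00915.

\bibitem[Pruesse and Ruskey(1993)]{PruesseRuskey}
G.~Pruesse and F.~Ruskey.
Gray codes from antimatroids. \emph{Order}, 10:239--252, 1993.

\bibitem[Sekanina(1960)]{Sekanina}
M.~Sekanina.
On an ordering of the set of vertices of a connected graph. \emph{Publications of the Faculty of Science, University of Brno}, 412:137--142, 1960.

\bibitem[Squire(1995)]{Squire}
M.~B. Squire.
Enumerating the ideals of a poset. Manuscript, North Carolina State University, 1995.

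\bibitem[Uno(2003)]{Uno}
T.~Uno.
Two general methods to reduce delay and change of enumeration algorithms. Technical report, National Institute of Informatics, Tokyo, 2003.

\bibitem[Xu(2026)]{Xu}
H.~Xu.
Counting stable matchings: one-sided entropy and sharp stable-pair bounds. arXiv:2612.30765, 2026.

\end{thebibliography}

\end{document}
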